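# Universal Compression of High Dimensional Gaussian Vectors by Shrinkage Alone

Claude

*Autonomous unpublished manuscript*

***Abstract*—Santhanam and Bakshi bounded the redundancy of $n$ i.i.d. $k$-variate Gaussian vectors whose unknown mean lies in a ball of radius $\sqrt R$. Their compressor mixes James-Stein schemes over a covering of the ball, and mixes again over all horizons. We prove their theorem with no mixture of any kind: it is enough to predict with the sample mean after padding the sample with $k/R$ zeros. The analysis is one bias-variance computation and one harmonic sum. One integration by parts then shows that the unmodified James-Stein compressor, which knows neither the radius nor the horizon, also satisfies the theorem. A separate lower bound places both compressors within $\mathcal O(\log n)$ of the minimax redundancy, uniformly in $k$.**

## I. Introduction

This paper gives a short proof of the main theorem of Santhanam and Bakshi [1, Theorem 2]. The problem is to assign one probability density function (pdf) to i.i.d. vectors $X_1,X_2,\ldots\sim\mathcal N(\mu,I)$ in $\mathbb R^k$, knowing only that $\|\mu\|^2\le R$. Describing each vector by a Gaussian centered at the mean of its predecessors has redundancy about $\frac k2\log n$. The theorem shows that shrinkage reduces this to $\mathcal O(n)$ when $k=\Theta(n)$.

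The proof in [1] has three stages. It bounds the risk of the James-Stein (JS) estimator [2] on a small ball whose radius depends on $n$, using a series for the inverse moment of a non-central $\chi^2$ variable. It then covers the original ball by small ones and averages their compressors. Finally, it removes the dependence on $n$ by averaging over horizons.

The simplest earlier route we know to such a bound is the Bayes mixture with a Gaussian prior; see Kakade and Ng [3], and Mourtada [4, Section 7] for ellipsoids. That route computes the marginal law of the sample and the divergence between Gaussians with different covariances. It says nothing about the JS compressor.

Our proof needs neither computation. On the ball, the guess $\mathbf 0$ has squared error at most $R$, which is the mean square error of an average of $k/R$ observations. The constraint on $\mu$ is therefore worth $k/R$ free observations, and the harmonic sum responsible for $\frac k2\log n$ starts at $k/R$ instead of at $1$. This shift accounts for the whole theorem.

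The ingredients are classical. Plug-in codes are due to Dawid and Rissanen. The version with fictitious initial observations is studied, for one-parameter families, by Grünwald and de Rooij [5], who also give the history. The padded mean is Pinsker's linear estimator [6]. Its risk is quoted in [1] as a benchmark on the small, horizon dependent ball. Our treatment of the JS risk is Stein's integration by parts [7] followed by a convexity bound also noted in [1], and the outcome is a standard oracle inequality [8, Chapter 3]. What we add is the observation that these estimates, applied to the whole ball, already sum to the bound of [1] for every horizon and every value of its free parameter.

Section II states the results and Section III proves the upper bounds from first principles. Section IV, on which those proofs do not depend, gives a matching lower bound and compares our argument with the Gaussian mixture.

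## II. Problem Setup and Main Results

Logarithms are natural, and $\log^+x=\max\{0,\log x\}$. As in [1], $R>0$ is a constant. Write $B=\{\mu\in\mathbb R^k:\|\mu\|^2\le R\}$, and let $p_\mu$ denote the density of i.i.d. $\mathcal N(\mu,I)$ vectors. The *redundancy* of a pdf $q$ is

$$
R_n(\mu,q)=\mathbb E_{p_\mu}\log\frac{p_\mu(X_1,\ldots,X_n)}{q(X_1,\ldots,X_n)},
\qquad
R_n(B,q)=\sup_{\mu\in B}R_n(\mu,q).
$$

Theorem 2 of [1] asserts that for each $r>0$, some sequential probability assignment $q$ satisfies, for all $n$,

$$
R_n(B,q)\le\frac k2\log\frac{r+1}{r+\frac1n}+\frac r{r+\frac1n}\log n+\frac k2\log\frac{2Rrn}k+\mathcal O(\log n).\tag{1}
$$

### A. Plug-in compressors

For $l\ge0$, let $f_l=f_l(X_1,\ldots,X_l)$ be a square integrable estimate of $\mu$. Let $q_f$ be the sequential assignment that describes $X_{l+1}$ by $\mathcal N(f_l,I)$. The log likelihood ratio at this step is

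$$
\tfrac12\|X_{l+1}-f_l\|^2-\tfrac12\|X_{l+1}-\mu\|^2
=\tfrac12\|f_l-\mu\|^2-\langle X_{l+1}-\mu,\,f_l-\mu\rangle .
$$

The inner product has mean zero by independence. This gives the familiar identity, also the starting point of [1],

$$
R_n(\mu,q_f)=\frac12\sum_{l=0}^{n-1}\mathbb E\|f_l-\mu\|^2.\tag{2}
$$

*Definition 1 (Shrinkage compressors):* Put $S_l=X_1+\cdots+X_l$, with $S_0=\mathbf 0$, and let $a=k/R$. The **linear** compressor $q_L$ uses

$$
f_l=\frac{S_l}{a+l}.
$$

For $k\ge3$, the **James-Stein** compressor $q_{JS}$ uses $f_0=\mathbf 0$ and, for $l\ge1$,

$$
f_l=\frac{S_l}{l}-(k-2)\frac{S_l}{\|S_l\|^2}.
$$

Neither compressor depends on $n$ or $r$, and $q_{JS}$ does not depend on $R$.

### B. Redundancy bounds

*Theorem 1:* For all integers $k,n\ge1$ and all real $R,r>0$,

$$
R_n(B,q_L)\le\frac k2\log\frac{k+Rn}{k+R}+R
\le\frac k2\log\frac{r+1}{r+\frac1n}+\frac k2\log^+\frac{Rrn}k+R.
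$$

□

*Theorem 2:* For $k\ge3$, both bounds of Theorem 1 hold for $q_{JS}$ after adding $2\log n+2$. □

Since $\log^+y\le\log 2y$ for $y\ge\frac12$, each theorem gives (1) whenever $2Rrn\ge k$, with a remainder independent of $k$ and $r$. For fixed $k$ and $r$ this leaves finitely many $n$, which the remainder absorbs.

If the remainder is to be uniform in $k$, the third term of (1) needs care when $2Rrn<k$. In [1] that term stands for the logarithm of the size of a covering, which cannot be negative. Taken literally with $k=n$, $r=1$ and $R=\frac18$, it sends the right side of (1) to $-\infty$, so no compressor satisfies the bound there. This is why we write $\log^+$. No valid case is lost: Section IV shows that wherever any compressor satisfies (1), ours do too.

## III. Shrinkage Based Compressors

### A. Linear shrinkage

*Proof of Theorem 1:* Let $\mu\in B$, so that $a\|\mu\|^2\le k$. The vector $S_l-(a+l)\mu$ has mean $-a\mu$ and covariance $lI$. Hence

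$$
\mathbb E\Big\|\frac{S_l}{a+l}-\mu\Big\|^2=\frac{a^2\|\mu\|^2+lk}{(a+l)^2}\le\frac k{a+l}.\tag{3}
$$

Substitute this in (2). The terms $l=0,1$ contribute at most $R/2$ each, and the others at most $\frac k2\int_1^n\frac{dt}{a+t}$ in total, so

$$
R_n(B,q_L)\le\frac k2\sum_{l=0}^{n-1}\frac1{a+l}\le R+\frac k2\log\frac{a+n}{a+1}.\tag{4}
$$

This is the first bound. For the second, let $c=\max\{1,Rrn/k\}$. Then $rn+1\le c(a+1)$, and so

$$
\frac{a+n}{a+1}=1+\frac{n-1}{a+1}\le c\Big(1+\frac{n-1}{rn+1}\Big)=c\,\frac{r+1}{r+\frac1n}.
$$

□

This completes the proof of the theorem of [1], which asks only for some sequential assignment. We next show that the assignment can be $q_{JS}$ itself.

### B. James-Stein shrinkage

*Proof of Theorem 2:* Fix $\mu\in B$ and $l\ge1$. Write $f_l=S_l/l-g(S_l)$, where $g(s)=(k-2)s/\|s\|^2$. Differentiation gives

$$
\operatorname{div}g(s)=\frac{(k-2)^2}{\|s\|^2}=\|g(s)\|^2 .
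$$

The density $\psi$ of $S_l$ satisfies $\nabla\psi(s)=-(s/l-\mu)\psi(s)$. Integrating by parts in each coordinate yields

$$
\mathbb E\langle S_l/l-\mu,\,g(S_l)\rangle=\mathbb E\operatorname{div}g(S_l)=\mathbb E\|g(S_l)\|^2 .
$$

This step is valid because $g$ is smooth and bounded on every line missing the origin, while $\|g\|^2$ and $|\partial_ig_i|$ are at most $(k-2)^2\|s\|^{-2}$, which is $\psi$-integrable for $k\ge3$. Expanding the square, we get

$$
\mathbb E\|f_l-\mu\|^2=\frac kl-(k-2)^2\,\mathbb E\frac1{\|S_l\|^2}.
$$

Now $\mathbb E\|S_l\|^2=lk+l^2\|\mu\|^2\le lk(a+l)/a$. Jensen's inequality and $(k-2)^2/k\ge k-4$ therefore give

$$
\mathbb E\|f_l-\mu\|^2\le\frac kl-\frac{(k-4)a}{l(a+l)}
=\frac k{a+l}+\frac{4a}{l(a+l)}\le\frac k{a+l}+\frac4l .
$$

This exceeds the bound (3) by $4/l$, and at $l=0$ the two estimators agree. By (2), the bound (4) increases by at most $\sum_{l=1}^{n-1}2/l\le2\log n+2$. □

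## IV. Lower Bound on the Redundancy

This section shows that no compressor does appreciably better, whatever the relation between $k$ and $n$. We place $\mu$ uniformly on a sphere, a standard input for amplitude constrained Gaussian channels (see, e.g., [9]). Besides basic properties of mutual information, we use two known facts. In both, $Z\sim\mathcal N(\mathbf 0,I)$ in $\mathbb R^k$.

- If $U$ is independent of $Z$ and $\mathbb E\|U\|^2<\infty$, then $F(t)=I(U;\sqrt t\,U+Z)$ is concave on $t\ge0$. Indeed, its derivative is half the minimum mean square error of estimating $U$, which is nonincreasing in $t$ [10, Theorem 2 and Corollary 1].
- For $\nu\in\mathbb R^k$, the law of $\|\nu+Z\|^2$ is the mixture of the laws $\chi^2_{k+2J}$, where $J$ is Poisson with mean $\|\nu\|^2/2$ [11, Chapter 29].

*Proposition 1:* For all $k,n\ge1$, all $R>0$ and every pdf $q$ on $\mathbb R^{kn}$,

$$
R_n(B,q)\ge\frac k2\log\Big(1+\frac{Rn}k\Big)-\log\Big(1+\frac{Rn}2\Big)-1.
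$$

*Proof* Let $U$ be uniform on the unit sphere and take $\mu=\sqrt R\,U$. The average redundancy under a prior is at least the mutual information, so

$$
R_n(B,q)\ge I(U;X_1,\ldots,X_n)\ge I(U;S_n/\sqrt n)=F(Rn).
$$

Let $T\sim\frac{Rn}k\chi^2_k$ be independent of $(U,Z)$, and put $Y=\sqrt T\,U+Z$. Then $\sqrt T\,U\sim\mathcal N(\mathbf 0,\frac{Rn}kI)$ and $\mathbb ET=Rn$. By the chain rule and concavity,

$$
\frac k2\log\Big(1+\frac{Rn}k\Big)=I(T,U;Y)=I(T;Y)+\mathbb EF(T)\le I(T;Y)+F(Rn).
$$

Given $T$, the law of $Y$ is rotation invariant. We may therefore generate $Y$ by drawing $J\sim\text{Poisson}(T/2)$, then a squared length from $\chi^2_{k+2J}$, and then an independent uniform direction. In this construction $T\to J\to Y$ is a Markov chain. The geometric law maximizes entropy on the nonnegative integers for a given mean, so with $m=\mathbb EJ=Rn/2$,

$$
I(T;Y)\le H(J)\le\log(1+m)+m\log\Big(1+\frac1m\Big)\le\log(1+m)+1.
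$$

The three displays together prove the claim. □

Combining Proposition 1 with the first bound of Theorem 1 gives, for every $q$,

$$
R_n(B,q_L)\le R_n(B,q)+\log\Big(1+\frac{Rn}2\Big)+R+1 .
$$

For $k\ge3$ the same holds for $q_{JS}$ with $2\log n+2$ added. These gaps are $\mathcal O(\log n)$ and involve neither $k$ nor $r$. Thus both compressors satisfy (1) on every range of $(k,n,r)$ on which it can be satisfied. When $k=\Theta(n)$, their redundancy and the minimax redundancy are all $\Theta(n)$.

### Comparison with the Gaussian mixture

Under the prior $\mu\sim\mathcal N(\mathbf 0,I/a)$, each coordinate of the sample is a Gaussian $n$-vector with covariance $I+\mathbf 1\mathbf 1^{\mathsf T}/a$. Inserting the determinant and inverse of this matrix in the formula for the divergence between Gaussians gives the redundancy

$$
\frac k2\log\Big(1+\frac na\Big)-\frac{n\,(k-a\|\mu\|^2)}{2(a+n)} .
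$$

Alternatively, one can compute the predictive distributions, which are $\mathcal N\big(\frac{S_l}{a+l},(1+\frac1{a+l})I\big)$. Analyzing these takes the computation (3) together with an accounting of the changing variance.

The mixture argument is short as well, and its bound on $B$ is smaller than (4), though by less than the constant $R$. The proof of Theorem 1 keeps only the part of it that (1) requires. The prior, the marginalization, the matrix algebra and the variance correction all drop out. Because what remains is a statement about mean square error alone, it also carries over directly to the JS estimator.

## V. Conclusion

The redundancy bound of [1] follows from the risk bound $k/(l+k/R)$ for a zero-padded sample mean, summed over $l$. The James-Stein estimator meets this risk bound to within $4/l$ without knowing $R$. It therefore needs no covering and no mixing, and is by itself minimax to within $\mathcal O(\log n)$ on every fixed ball about the origin, uniformly over dimensions $k\ge3$.
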